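# A Sharp Bound on the Epidemic Peak by the Basic Reproduction Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a homogeneous population, an epidemic that starts from a few cases peaks with a fraction $1-(1+\log R_0)/R_0$ of the population infected. We prove that this classical value is an upper bound for every multigroup SIR or SEIR model with reciprocal contacts and common progression rates, whatever the number of groups and the contact network. More strongly, the Kermack–McKendrick first integral survives as an inequality between population totals along the entire trajectory. Without reciprocity, the same holds with $R_0$ replaced by a norm of the next-generation matrix. A limit on the peak of the nonlinear model can therefore be enforced by a geometric program. For arbitrary progression rates, we give a sharp bound in terms of the spectral abscissa. Together, these results identify when each of the two usual optimization targets determines the worst-case peak.

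## I. Introduction

The strain that an epidemic puts on a health system depends on how many people are infected at once. For a homogeneous population, this number follows from the work of Kermack and McKendrick [1]. When the initial infection is small, the susceptible and recovered fractions satisfy $s=\exp(-R_0r)$ at all times, so the infected fraction peaks at

$$P(R_0)=1-\frac{1+\log R_0}{R_0}. \tag{1}$$

In a structured population, the totals obey no closed equation, and an epidemic can have several peaks [2].

Resource allocation on networks therefore usually targets the linearized model. Geometric programs can minimize the spectral abscissa [3] or, as Smith and Bullo showed, $R_0$ itself [4]. In their multigroup SEIR experiments, minimizing $R_0$ gave the lower peak in 84.1% of the supercritical cases. They left open which models make $R_0$ the better target. Behind this lies a more basic question: what does either quantity guarantee about the peak?

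Earlier bounds follow two main approaches. The first studies the *final size*, which solves a monotone fixed-point equation. Heterogeneous and homogeneous final sizes are compared at equal $R_0$ in [5], [6], a spectral bound for arbitrary networks is proved in [7], and partially known contact matrices are treated in [8]. The second approach *reduces the dynamics to one average*. Dolbeault and Turinici bound the peak by its homogeneous value when all groups are exposed to a single common force of infection [9]. On a general network one can average with the left Perron vector, as in [10], and Jensen's inequality then gives (1) for that average. But these weights may be concentrated on a tiny part of the population.

Neither approach controls the total number infected on a general network. Prevalence is the difference between cumulative infections and cumulative recoveries, so upper bounds on both do not bound it. Age-structured peaks have been compared with (1) numerically [11], but we know of no proof that (1) is an upper bound for general reciprocal contacts. This note supplies one.

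*Contributions.* All results concern deterministic epidemics that start from a small seed.

1. For SIR and SEIR models with common progression rates and reciprocal contacts, we prove that the population totals satisfy $\bar s\ge\exp(-R_0\bar r)$ at all times, in the small-seed limit. Hence (1) is the exact worst-case peak. For non-reciprocal contacts, an operator norm replaces $R_0$. This is the main result.
2. For arbitrary rates and contacts, we bound the peak of each group by its final size times an explicit function of the abscissa.
3. We turn the first bound into a geometric program for peak-constrained allocation. Examples show that both bounds are sharp, and that neither hypothesis of the $R_0$ bound can be dropped.

*Organization.* Section II introduces the model (§II-A), defines the peak (§II-B), and proves two lemmas on epidemic curves (§II-C). Section III contains the two bounds (§III-A, §III-B) and the allocation problem (§III-C). Section IV gives the examples. The appendices prove two lemmas used in the main theorem.

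*Notation.* Let $\pi$ be the positive vector of population shares. For $y\in\mathbb R^n$, write $\bar y=\sum_i\pi_iy_i$ and $\|y\|^2=\sum_i\pi_iy_i^2$. For a matrix $K$, the induced norm is $\|K\|$, the spectral radius is $\rho(K)$, and the adjoint has entries $K^\dagger_{ij}=\pi_jK_{ji}/\pi_i$. For scalars, $y_\pm=\max\{\pm y,0\}$. We set

$$\phi(y)=1-\mathrm e^{-y},\qquad \chi(y)=\frac{y\phi'(y)}{\phi(y)}=\frac{y}{\mathrm e^y-1}.$$

On $(0,\infty)$, both $\phi(y)/y$ and $\chi(y)$ decrease strictly from 1 to 0. For $R>1$, let $Z(R)$ be the positive solution of $Z=\phi(RZ)$. Note that $P(R)=\max_{y\ge0}\{\phi(Ry)-y\}$.

## II. Preliminaries

### A. Multigroup Epidemic Models

Let $s_i,e_i,z_i,r_i$ be the susceptible, exposed, infectious, and recovered fractions of group $i\in\{1,\dots,n\}$. Given a non-negative matrix $K$ and positive rates $\gamma_i,\delta_i$, the SEIR model is

$$\dot s_i=-s_i\sum_jK_{ij}\delta_jz_j,\quad \dot e_i=-\dot s_i-\gamma_ie_i,\quad \dot z_i=\gamma_ie_i-\delta_iz_i,\quad \dot r_i=\delta_iz_i. \tag{2}$$

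The model in [4, §IV], with group sizes $N_j$, transmission rates $\beta_i$, and contact rates $a_{ij}$, has $K_{ij}=\beta_ia_{ij}N_j/\delta_j$. The *prevalence* is $x_i=e_i+z_i$.

The basic reproduction number is $R_0=\rho(K)$. The *abscissa* $\alpha$ is the largest real part of an eigenvalue of $J$, the Jacobian of the $(e,z)$ subsystem at the fully susceptible state. It is positive exactly when $R_0>1$ [12].

**Assumption 1 (Outbreak from a Small Seed).** The matrix $K$ is irreducible, $R_0>1$, $r(0)=0$, and $\epsilon=\max_ix_i(0)$ is positive and sufficiently small.

Constants in $O(\epsilon)$ may depend on the model and on fixed auxiliary parameters. They never depend on time or on how the seed is distributed.

We work with the cumulative variables $u_i=-\log s_i$, $c_i=1-s_i$, and $w_i=z_i+r_i$. With $b=u(0)=O(\epsilon)$, the model becomes

$$u=b+Kr,\quad c_i=\phi(u_i),\quad \dot w_i=\gamma_i(c_i-w_i),\quad \dot r_i=\delta_i(w_i-r_i), \tag{3}$$

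and $x_i=c_i-r_i$. All four variables are bounded and strictly increasing. A star denotes the limit as $t\to\infty$, so $c_i^*=w_i^*=r_i^*$.

The SIR model is the case $\gamma_i=\infty$ for all $i$, meaning $e=0$ and $w=c$. All statements below include it. In the proofs, one then omits the differential equation for $w$.

### B. Peaks and Reciprocity

**Definition 1.** The *peak* and *final size* of the model are

$$\mathcal P=\limsup_{\epsilon\to0}\ \sup_{t\ge0}\bar x(t),\qquad \mathcal Z=\limsup_{\epsilon\to0}\ \bar c^{\,*},$$

where the upper limits range over all seeds.

We use the next two assumptions only where stated.

**Assumption 2 (Common Rates).** For all $i$, $\gamma_i=\gamma$ and $\delta_i=\delta$.

**Assumption 3 (Reciprocity).** For all $i,j$, $\pi_iK_{ij}=\pi_jK_{ji}$.

Both hold when groups differ only in their contact patterns and contacts are mutual. This includes all pre-intervention models in [4]. Assumption 2 gives $(1+\alpha/\gamma)(1+\alpha/\delta)=R_0$. We always have $R_0\le\|K\|$, with equality under Assumption 3 because $K$ is then self-adjoint.

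### C. Properties of Epidemic Curves

The first lemma limits how quickly the cumulative variables can grow. For $0\le y\le y^*$, define

$$\Xi(y,y^*)=(y^*-y)\log\frac{y^*}{y^*-y},\qquad \Xi(y^*,y^*)=0.$$

This function is concave and positively homogeneous, hence superadditive. It satisfies $y(1-y/y^*)\le\Xi(y,y^*)\le y$.

**Lemma 1 (Growth Bound).** *Under Assumption 1, let $\mu>\alpha$. There is a time $t_0>0$, independent of the seed, such that for small $\epsilon$, every $f\in\{u_i,c_i,w_i,r_i\}$ satisfies $f(t_0)=O(\epsilon)$ and*

$$0\le\dot f\le\mu\,\Xi(f,f^*)\le\mu f\qquad\text{for all }t\ge t_0.$$

*Proof.* We first bound $f^*$ below. Let $p>0$ be a Perron vector of $K$, scaled so that $p\le c^*$ with equality at some index $i$. Then $p_i\ge\phi((Kp)_i)=\phi(R_0p_i)$, so $p_i\ge Z(R_0)$. Thus every $f^*$ is bounded away from zero, uniformly in the seed.

On bounded time intervals, $(e,z)(t)=\mathrm e^{Jt}(e,z)(0)+O(\epsilon^2)$. The matrix $J$ is Metzler and irreducible, so $\mathrm e^{-\alpha t}\mathrm e^{Jt}$ converges to a positive matrix. In the linearized model, therefore, $\dot f/f\to\alpha$ uniformly over seeds. We can thus fix $t_0$ so that, in the nonlinear model, $\dot f(t_0)\le\frac12(\alpha+\mu)f(t_0)$ for small $\epsilon$. Since $f(t_0)/f^*=O(\epsilon)$, the slack

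$$\eta_f=\mu\,\Xi(f,f^*)-\dot f$$

is non-negative at $t_0$.

Superadditivity and (3) give $\eta_{u_i}\ge\sum_jK_{ij}\eta_{r_j}$. With $d=u_i^*-u_i$, monotonicity of $y/\phi(y)$ gives

$$\Xi(c_i,c_i^*)=s_i\,\phi(d)\int_d^{u_i^*}\frac{dy}{\phi(y)}\ \ge\ s_i\,d\int_d^{u_i^*}\frac{dy}{y}=s_i\,\Xi(u_i,u_i^*),$$

so $\eta_{c_i}\ge s_i\eta_{u_i}$. Finally, concavity of $\Xi(\cdot,c_i^*)$ and (3) give

$$\dot\eta_{w_i}\ge\gamma_i(\eta_{c_i}-\eta_{w_i}),\qquad \dot\eta_{r_i}\ge\delta_i(\eta_{w_i}-\eta_{r_i}).$$

Hence $(\eta_w,\eta_r)$ satisfies a linear differential inequality with a Metzler matrix, and all slacks remain non-negative. ∎

The second lemma describes the homogeneous epidemic with reproduction number $R$. Its variables $U,C,W,Q$ correspond to $u,c,w,r$.

**Lemma 2 (Reference Epidemic).** *Let $R>1$, and let $\lambda>0$ solve $(1+\lambda/\gamma)(1+\lambda/\delta)=R$. The system*

$$U=RQ,\quad C=\phi(U),\quad \dot W=\gamma(C-W),\quad \dot Q=\delta(W-Q)$$

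*has a solution on $\mathbb R$ with the following properties:*

1. *$Q$ increases from $0$ to $Z(R)$, with $\dot Q>0$ and $Q\le W\le C$.*
2. *The logarithmic derivatives of $U,C,W,Q$ tend to $\lambda$ at $-\infty$.*
3. *The function $k=\ddot Q/\dot Q$ is decreasing, and $\dot Q-kQ$ is positive and increasing.*
4. *The function $q=\dot Q/Q$ decreases from $\lambda$ to $0$, and $Q^2\dot q=-\dot Q(\dot Q-kQ)$.*

*Proof.* The planar system for $(W,Q)$ is cooperative. The origin has one unstable eigenvalue, $\lambda$, with a positive eigenvector. Take the positive branch of the unstable manifold, which gives 2). Along it, $\dot W$ and $\dot Q$ are positive near $-\infty$ and remain so by cooperativity. Then $Q\le W\le C<1$, and 1) follows.

Differentiating the system gives

$$\dot k=\gamma\delta R\,\mathrm e^{-U}-(k+\gamma)(k+\delta),\qquad \ddot k+(2k+\gamma+\delta)\dot k=-\gamma\delta R\,\dot U\mathrm e^{-U}<0.$$

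At $-\infty$ we have $k\to\lambda$ and $\dot k\to0$. So $\dot k\exp\int_0^\tau(2k+\gamma+\delta)$ decreases from the limit $0$, and $\dot k<0$. In the SIR case, $k=\delta(R\mathrm e^{-U}-1)$ gives this directly.

The function $\dot Q-kQ$ vanishes at $-\infty$ and has derivative $-\dot kQ>0$. This proves 3), and 4) follows by differentiating $q$. ∎

## III. Bounds on the Peak

### A. The Bound by $R_0$

**Theorem 1 (Kermack–McKendrick Inequality).** *Under Assumptions 1 and 2, the following are true:*

1. *For every $R>\|K\|$,*
$$\log\bar s(t)+R\,\bar r(t)\ge-O(\epsilon)\qquad\text{for all }t\ge0. \tag{4}$$
2. *The peak satisfies $\mathcal P\le P(\|K\|)$.*
3. *If Assumption 3 also holds, then*
$$\mathcal P\le1-\frac{1+\log R_0}{R_0},$$
*with equality when all row sums of $K$ are equal.*

The proof measures the steepness of a curve by counting its upward crossings of all scaled and time-shifted copies of the reference epidemic. We follow this count around the loop $r\to u\to c\to w\to r$ in (3). Averaging crossing numbers over a family of curves is the idea of Crofton's formula [13], and the fact that an exponential delay creates no crossings is the classical variation-diminishing property [14].

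*Proof.* Fix $R>\|K\|$ and take the reference epidemic of Lemma 2. Since $R>R_0$, we have $\lambda>\alpha$. Fix $\mu\in(\alpha,\lambda)$ and take $t_0$ from Lemma 1. Inequality (4) is immediate for $t\le t_0$, so we prove it at an arbitrary time $T>t_0$.

*Step 1: A Lyapunov function.* Pair each $f\in\{u_i,c_i,w_i,r_i\}$ with its reference $F\in\{U,C,W,Q\}$. For $t\in[t_0,T]$ and $\sigma\in\mathbb R$, define

$$A_f(t,\sigma)=\frac{f(t)^2}{F(\tau)^2},\qquad \tau=\sigma+t-T.$$

A dot on $A_f$ denotes the derivative in $t$ at fixed $\sigma$. Set

$$D_f(t)=\int_{\mathbb R}(\dot A_f)_+\,q(\sigma)\,d\sigma,\qquad G_{f,g}(t)=\int_{\mathbb R}(A_f-A_g)_+\,q(\sigma)\,d\sigma. \tag{5}$$

Lemma 4 (in Appendix A) shows that the quantities below are finite and that, for almost every $t$,

$$\sum_i\pi_iD_{u_i}\le\sum_i\pi_iD_{r_i}, \tag{6}$$

$$\dot G_{c_i,w_i}\le D_{c_i}-D_{w_i},\qquad \dot G_{w_i,r_i}\le D_{w_i}-D_{r_i}, \tag{7}$$

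$$\dot G_{c_i,u_i}\ge D_{c_i}-D_{u_i}. \tag{8}$$

Let $S_i=G_{c_i,w_i}+G_{w_i,r_i}-G_{c_i,u_i}$. By (7) and (8), $\dot S_i\le D_{u_i}-D_{r_i}$. By (6), $\bar S$ is non-increasing.

*Step 2: The initial value.* By Lemma 4, the integrands of $G_{c_i,w_i}$ and $G_{w_i,r_i}$ vanish for $\tau\le\tau_0$, where $\tau_0$ depends only on $R,\mu,\gamma,\delta$. Also $q(\sigma)\le q(\tau)$, and both $A_{c_i}$ and $A_{w_i}$ are at most $c_i^2/Q^2$. Therefore

$$S_i(t_0)\le2c_i(t_0)^2\int_{\tau_0}^\infty\frac{q}{Q^2}\,d\tau\le\frac{c_i(t_0)^2}{Q(\tau_0)^2}.$$

Hence $\bar S(T)\le O(\epsilon^2)$, uniformly in $T$.

*Step 3: The terminal value.* Fix a group, evaluate at $t=T$, and drop the index. Put $v=Rr$ and $m(y)=\phi(u)\,y/\phi(y)$. Lemma 1 and (3) give

$$\phi(u)=c\le(1+\mu/\gamma)(1+\mu/\delta)\,r<v.$$

Now $\tau=\sigma$. The substitution $y=U(\sigma)$ turns $q(\sigma)\,d\sigma$ into $dy/y$, and it turns $A_c,A_r,A_u$ into $m^2/y^2$, $v^2/y^2$, $u^2/y^2$. Since $(A_c-A_w)_++(A_w-A_r)_+\ge(A_c-A_r)_+$, we obtain

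$$S(T)\ge\int_0^{U^*}\frac{\min\{m(y),u\}^2-\min\{m(y),v\}^2}{y^3}\,dy, \tag{9}$$

where $U^*=RZ(R)$.

Let $\Sigma(u,v)$ be the same integral over $(0,\infty)$. For $y\ge U^*$ we have $y/\phi(y)\ge R$, so $m(y)\ge Rc\ge v$, and the integrand is at most $(u^2-v^2)/y^3$. Thus

$$\Sigma(u,v)\le S(T)+\frac{u^2-v^2}{2(U^*)^2}.$$

Return to vectors. We have $\|u\|\le\|b\|+\|v\|$ and $\|v\|\le R$, so averaging over groups yields

$$\sum_i\pi_i\,\Sigma(u_i,Rr_i)\le O(\epsilon). \tag{10}$$

*Step 4: Population totals.* Lemma 5 (in Appendix B) states that $L\,\Sigma(u,v)\ge1+L-v-\mathrm e^{L-u}$ for every $L>0$. With (10), this gives

$$1+L-R\,\bar r(T)-\mathrm e^L\bar s(T)\le L\cdot O(\epsilon).$$

Choose $L=-\log\bar s(T)$. By Jensen's inequality, $L\le\bar u\le\|b\|+R$, and (4) follows.

By (4),

$$\bar x=1-\bar s-\bar r\le\phi(R\bar r)-\bar r+O(\epsilon)\le P(R)+O(\epsilon).$$

Letting $\epsilon\to0$ and then $R\downarrow\|K\|$ proves 2). Under Assumption 3, $\|K\|=R_0$. If all row sums are equal, a uniform seed makes every group follow the homogeneous model, whose peak tends to $P(R_0)$. This proves 3). ∎

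**Remark 1 (Other Weights).** The proof never uses the fact that $\pi$ lists population shares. Theorem 1 holds for any positive weights that sum to one, with the averages, norm, and reciprocity defined by those weights.

### B. The Bound by the Abscissa

We now drop Assumption 2. Let $X_i$ be the duration of an infection in group $i$, a sum of independent exponential times with rates $\gamma_i$ and $\delta_i$. Define

$$\Gamma_i(\mu)=\sup_{y>0}\ \mathbb E\big[\phi(y)-\phi(y\,\mathrm e^{-\mu X_i})\big].$$

Since $y\phi'(y)\le1/\mathrm e$, the function $\Gamma_i$ is Lipschitz, and

$$\Gamma_i(\mu)\le\frac{\mu}{\mathrm e}\Big(\frac1{\gamma_i}+\frac1{\delta_i}\Big).$$

The next bound is suggested by the branching-process representation of epidemic curves [15]. We derive it directly from Lemma 1.

**Theorem 2 (Abscissa Bound).** *Under Assumption 1, for every $\mu>\alpha$ and every group $i$,*

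$$\sup_{t\ge0}x_i(t)\le\Gamma_i(\mu)\,c_i^*+O(\epsilon). \tag{11}$$

*Consequently $\mathcal P\le\mathcal Z\max_i\Gamma_i(\alpha)$. Moreover, $\mathcal Z\le Z(\|K\|)$.*

*Proof.* It suffices to consider $t\ge t_0$. Define $g$ by $c_i=c_i^*\phi(g)$. Lemma 1 says that $\dot g\le\mu g$ on $[t_0,\infty)$. Extend $c_i$ by zero to negative times. For every $\tau\ge0$,

$$c_i(t-\tau)\ge c_i^*\,\phi\big(g(t)\mathrm e^{-\mu\tau}\big)-c_i(t_0).$$

Indeed, if $t-\tau\ge t_0$ then $g(t-\tau)\ge g(t)\mathrm e^{-\mu\tau}$, and otherwise the right side is non-positive. Solving the linear equations in (3) gives $r_i(t)\ge\mathbb E\,c_i(t-X_i)$. Subtracting from $c_i(t)$ proves (11). Averaging and letting $\mu\downarrow\alpha$ bounds $\mathcal P$.

The last claim is a variant of the known final-size bound [7]. The function $y\mapsto\phi(\sqrt y)^2$ is concave, so

$$\|c^*\|\le\phi(\|u^*\|)\le\phi\big(\|K\|\,\|c^*\|+O(\epsilon)\big).$$

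Hence $\limsup\|c^*\|\le Z(\|K\|)$, and $\bar c^{\,*}\le\|c^*\|$. ∎

### C. Optimal Resource Allocation

Following [4], let resources $\theta>0$ have a posynomial cost and posynomial constraints $h(\theta)\le\mathbf 1$. Suppose that $K(\theta)$ is irreducible, that its nonzero entries are posynomials, and that Assumption 2 holds for each $\theta$. The function $P$ increases from 0 to 1 on $[1,\infty)$, so each capacity $x_{\max}\in(0,1)$ determines $R_{\max}=P^{-1}(x_{\max})$.

**Problem 1 (Peak-Constrained Allocation GP).**

$$\begin{array}{rl}\text{minimize:}&\mathrm{cost}(\theta)\\ \text{variables:}&\theta>0,\ \ p>0,\ \ p'>0\\ \text{subject to:}&K(\theta)\,p\le R_{\max}\,p'\\ &K(\theta)^\dagger p'\le R_{\max}\,p\\ &h(\theta)\le\mathbf 1\end{array}$$

Dividing each row by its right side puts this in the standard form of a geometric program.

**Corollary 1 (Certified Allocations).** *Every feasible $\theta$ gives $\mathcal P\le x_{\max}$. If $K(\theta)$ is always reciprocal, the feasible allocations are exactly those with $h(\theta)\le\mathbf 1$ and $R_0(\theta)\le R_{\max}$. No larger threshold on $R_0$ is valid for all reciprocal models with common rates.*

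*Proof.* Feasibility gives $K^\dagger Kp\le R_{\max}^2p$, so $\|K\|^2=\rho(K^\dagger K)\le R_{\max}^2$. If $R_0>1$, apply Theorem 1. If $R_0\le1$, every limit point of $c^*$ as $\epsilon\to0$ solves $c=\phi(Kc)$ entrywise. Multiplying by the left Perron vector forces $c=0$, so $\mathcal P=0$.

For reciprocal $K$ with $R_0\le R_{\max}$, take $p=p'$ to be the Perron vector. The last claim follows from the equality case of Theorem 1. ∎

Mutual contact reductions, such as $a_{ij}\mapsto\theta_ia_{ij}\theta_j$, preserve reciprocity. For them, the $R_0$-constrained problem of [4] already certifies the nonlinear peak. The vaccines in [4] make $\beta_i$ group-dependent and are covered by Problem 1. The antidotes make $\delta_i$ group-dependent and are covered by Theorem 2.

## IV. Examples

### A. Epidemic Model

Consider two groups, seeded only in group 1, with

$$K=\begin{bmatrix}R&K_{12}\\ M&0\end{bmatrix},\qquad R>1,\quad K_{12},M>0.$$

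**Lemma 3 (A Driven Group).** *Let $0<\ell<Z(R)$, and let $\mu>0$ solve $(1+\mu/\gamma_1)(1+\mu/\delta_1)=\phi(R\ell)/\ell$. Then*

$$\sup_tx_2(t)\ge\mathbb E\big[\phi(M\ell)-\phi(M\ell\,\mathrm e^{-\mu X_2})\big].$$

*Proof.* Since $c_1\ge\phi(Rr_1)$, we have $r_1^*\ge Z(R)$, so $r_1(T)=\ell$ at some time $T$. Until then, $c_1\ge r_1\phi(R\ell)/\ell$. By (3), the function $\eta=\dot r_1-\mu r_1$ satisfies $\dot\eta\ge-(\gamma_1+\delta_1+\mu)\eta$ and $\eta(0)\ge0$. Hence $\dot r_1\ge\mu r_1$ on $[0,T]$, which is immediate in the SIR case.

It follows that $u_2(T-\tau)=Mr_1(T-\tau)\le M\ell\,\mathrm e^{-\mu\tau}$. Group 2 is unseeded, so $x_2(T)=c_2(T)-\mathbb E\,c_2(T-X_2)$, and the claim follows. ∎

### B. Dropping Either Hypothesis

*Without reciprocity.* Fix any $R>1$, any $\alpha_1>0$, and any rates for group 2. Choose the rates of group 1 so that $(1+\alpha_1/\gamma_1)(1+\alpha_1/\delta_1)=R$. Set $K_{12}=M^{-2}$ and $\pi_1=1/M$, and let $M\to\infty$.

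A diagonal similarity makes both off-diagonal entries of $K$ equal to $M^{-1/2}$, so $R_0\to R$ and $\alpha\to\alpha_1$. Also $c_2^*\ge\phi(MZ(R))\to1$. For fixed $y>0$, Lemma 3 with $\ell=y/M$ has $\mu\to\alpha_1$. Combining it with (11),

$$\mathcal Z\to1,\qquad \mathcal P\to\Gamma_2(\alpha_1).$$

So (11) is sharp, whatever the value of $R_0$. The limit approaches 1 for large $\alpha_1$. Even if both groups have the same rates, it is asymptotic to $(R-1)/\mathrm e$ as $R\downarrow1$, whereas $P(R)\le(R-1)^2/2$.

*Without common rates.* Let $\pi=(\frac12,\frac12)$, $R=1+\kappa^2$, and $K_{12}=M=\kappa\le1$. This matrix is reciprocal, and $R_0\le1+2\kappa^2$, so $P(R_0)\le2\kappa^4$.

Take $\ell=\kappa^2/4$, which is less than $1-1/R<Z(R)$. As $\delta_2\to0$ with $K$ fixed, the bound in Lemma 3 tends to $\phi(\kappa^3/4)>\kappa^3/5$. Hence $\mathcal P\ge\kappa^3/10$ for small $\delta_2$, and $\mathcal P/P(R_0)$ is unbounded as $\kappa\to0$.

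### C. Results and Discussion

Suppose both $R_0$ and $\alpha$ are known. Among reciprocal models with common rates, the largest possible peak is $P(R_0)$. The abscissa adds no information, since rescaling time changes $\alpha$ and leaves the peak fixed. For example, $R_0=2.5$ keeps prevalence below 23.4% on every such network.

Among unrestricted models, the roles are reversed. The worst-case peak in a group with given progression rates is $\Gamma_i(\alpha)$, even if that group is nearly the whole population, and $R_0$ adds no information.

The interventions in [4] move a model from the first class into the second. This is consistent with the finding there that neither target always wins. Our results rank the targets by their guarantees, and they do not predict the outcome on each individual instance.

## V. Conclusion

We have shown that, at fixed $R_0$, no reciprocal contact structure produces a higher SIR or SEIR peak than homogeneous mixing. The bound comes from an inequality along the whole nonlinear trajectory, and it gives $R_0$-constrained allocation a sharp guarantee above the epidemic threshold. When reciprocity or common rates are lost, $R_0$ no longer provides this guarantee, and the operator norm and the abscissa supply replacements.

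The results assume small seeds and time-invariant interventions, and they count exposed and infectious individuals together. Inequality (4) does not involve the progression rates, although our proof uses the SEIR stage structure. Whether it holds for every common generation-time distribution remains open.

## Appendix A: A Dissipation Lemma

**Lemma 4 (Dissipation Inequalities).** *In the setting of (5), there is $\tau_0$, depending only on $R,\mu,\gamma,\delta$, such that the integrands of every $D_f$, $G_{c_i,w_i}$, and $G_{w_i,r_i}$ vanish for $\tau\le\tau_0$. Each $D_f$ is bounded on $[t_0,T]$, the three functions $G$ in (7)–(8) are Lipschitz there, and (6)–(8) hold almost everywhere.*

*Proof.* We drop the group index where possible. From (3) and Lemma 2,

$$\frac{\partial}{\partial t}\frac wW=\gamma\frac CW\Big(\frac cC-\frac wW\Big),\qquad \frac{\partial}{\partial t}\frac rQ=\delta\frac WQ\Big(\frac wW-\frac rQ\Big). \tag{12}$$

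So $\dot A_w$ has the sign of $A_c-A_w$, and $\dot A_r$ has the sign of $A_w-A_r$.

*Finiteness.* Choose $\tau_0$ so that all four references have $\dot F/F>\mu$ for $\tau\le\tau_0$. By Lemma 1, $\dot A_f<0$ there, and then $A_c\le A_w\le A_r$ by (12). Next, $A_c>A_u$ exactly when $U(\tau)>u$, which also bounds $\tau$ below because $u\ge u(t_0)>0$.

For $\tau$ bounded below, $A_f$ and $\dot A_f$ are bounded, and $q$ is integrable at $+\infty$. This proves the regularity claims and justifies differentiation under the integrals.

*Proof of (7).* For each $\sigma$ and almost every $t$, (12) gives

$$\frac{\partial}{\partial t}(A_c-A_w)_+=\mathbf 1\{A_c>A_w\}\,(\dot A_c-\dot A_w)\le(\dot A_c)_+-(\dot A_w)_+.$$

Integrate against $q(\sigma)\,d\sigma$. The pair $(w,r)$ is treated in the same way. In the SIR case, the first inequality in (7) reads $0\le0$.

*Proof of (6).* Put $\vartheta=T-t\ge0$. For $0\le\xi<\lambda$, define

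$$\Phi(\xi)=2\int_{\mathbb R}\frac{q(\tau+\vartheta)}{Q(\tau)^2}\big(\xi-q(\tau)\big)_+\,d\tau.$$

Then $D_r=r^2\Phi(\dot r/r)$ and $D_u=R^{-2}u^2\Phi(\dot u/u)$. We have $\Phi(0)=\Phi'(0)=0$, and Lemma 2 gives

$$\Phi''(q(\tau))=\frac{2q(\tau+\vartheta)}{Q(\tau)^2\,|\dot q(\tau)|}=2\cdot\frac{\dot Q(\tau+\vartheta)}{\dot Q(\tau)}\cdot\frac1{Q(\tau+\vartheta)}\cdot\frac1{(\dot Q-kQ)(\tau)}.$$

Each factor is positive and non-increasing in $\tau$; for the first, this is because $k$ decreases. Since $q$ decreases, $\Phi''$ is non-decreasing. Consequently

$$\Phi'(\xi)^2=2\int_0^\xi\Phi'\Phi''\le2\Phi''(\xi)\Phi(\xi),$$

which says that $\sqrt\Phi$ is convex.

Its perspective $H(y,y')=y\sqrt{\Phi(y'/y)}$ is therefore sublinear on the cone $0\le y'\le\mu y$, and $H(y,0)=0$. By (3),

$$(u_i,\dot u_i)=(b_i,0)+\sum_jK_{ij}(r_j,\dot r_j),$$

and every term lies in this cone by Lemma 1. Hence

$$R\sqrt{D_{u_i}}\le\sum_jK_{ij}\sqrt{D_{r_j}}.$$

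Taking norms and using $\|K\|\le R$ proves (6).

*Proof of (8).* Since $A_c>A_u$ exactly when $U>u$,

$$D_c-D_u-\dot G_{c,u}=\int_{U<u}\big[(\dot A_c)_+-(\dot A_u)_+\big]q(\sigma)\,d\sigma+\int_{U>u}\big[(\dot A_c)_--(\dot A_u)_-\big]q(\sigma)\,d\sigma. \tag{13}$$

We show that both integrals are non-positive. With $\xi=\dot u/u\ge0$,

$$\dot A_u=2A_u\big(\xi-q(\tau)\big),\qquad \dot A_c=2A_c\big(\chi(u)\xi-\chi(U)q(\tau)\big).$$

Where $U<u$, we have $A_c<A_u$ and $\chi(u)<\chi(U)<1$. So $(\dot A_c)_+\le2A_c\chi(u)(\xi-q(\tau))_+\le(\dot A_u)_+$, which handles the first integral.

Suppose the region $U>u$ is nonempty. On it, $A_u$ and $A_c$ both decrease from 1 as $\sigma$ increases, with

$$\partial_\sigma A_u=-2A_u\,q(\tau),\qquad \partial_\sigma A_c=-2A_c\,\chi(U)\,q(\tau).$$

Let $\tau_u(\ell)$ and $\tau_c(\ell)$ be the values of $\tau$ at which they equal $\ell$. Changing variables to $\ell$ in each term separately,

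$$\int_{U>u}(\dot A_u)_-\,q(\sigma)\,d\sigma=\int_{A_u(t,\infty)}^1q(\tau_u+\vartheta)\Big(1-\frac{\xi}{q(\tau_u)}\Big)_+d\ell,$$

$$\int_{U>u}(\dot A_c)_-\,q(\sigma)\,d\sigma=\int_{A_c(t,\infty)}^1q(\tau_c+\vartheta)\Big(1-\frac{\chi(u)}{\chi(U(\tau_c))}\cdot\frac{\xi}{q(\tau_c)}\Big)_+d\ell.$$

Here $A_c\ge A_u$, so the second range lies within the first, and $\tau_c\ge\tau_u$ on it. Since $q$ decreases and $\chi(u)\ge\chi(U(\tau_c))$, the second integrand is at most the first. So the last integral in (13) is non-positive as well. ∎

## Appendix B: A Scalar Lemma

**Lemma 5 (A Scalar Inequality).** *Let $u>0$, $v>\phi(u)$, and $m(y)=\phi(u)\,y/\phi(y)$. For every $L>0$, the integral*

$$\Sigma(u,v)=\int_0^\infty\frac{\min\{m(y),u\}^2-\min\{m(y),v\}^2}{y^3}\,dy$$

*satisfies $L\,\Sigma(u,v)\ge1+L-v-\mathrm e^{L-u}$.*

*Proof.* The function $m$ increases from $\phi(u)$ to $\infty$. It satisfies $m(y)\ge y$ for $y\le u$ and $m(y)\le y$ for $y\ge u$. Since $y/\phi(y)=y+\chi(y)$, we also have $m'\le\phi(u)\le u$. Define $y_v>0$ by $m(y_v)=v$.

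With oriented integrals, the numerator in $\Sigma$ is $\int_v^u2\ell\,\mathbf 1\{\ell<m(y)\}\,d\ell$. Integrating first in $y$ gives

$$\Sigma=\int_v^u\frac{\ell\,d\ell}{m^{-1}(\ell)^2}=\int_{y_v}^u\frac{m(y)\,m'(y)}{y^2}\,dy.$$

Since $u-v=\int_{y_v}^um'\,dy$, the claim is equivalent to $I\ge-\Delta$, where

$$I=\int_{y_v}^u\Big(\frac{L\,m(y)}{y^2}-1\Big)m'(y)\,dy,\qquad \Delta=\mathrm e^{L-u}-1-(L-u)\ge0.$$

First suppose $y_v\ge u$. On $[u,y_v]$ we have $m\le y$ and $m'\le u\le y$, so

$$-I\le\int_u^\infty\Big(\frac Ly-1\Big)_+\,y\,dy=\frac{(L-u)_+^2}{2}\le\Delta.$$

Now suppose $y_v<u$. On $[y_v,u]$ we have $m\ge y$, so $I\ge0$ if $L\ge u$. If $L<u$, put $d=u-L$ and $\psi(y)=\phi(y)/y=\int_0^1\mathrm e^{-y\ell}\,d\ell$. Then

$$-I\le\int_L^u\Big(1-\frac Ly\Big)m'(y)\,dy\le\frac du\big(u-m(L)\big)=d\Big(1-\frac{\psi(u)}{\psi(L)}\Big).$$

Chebyshev's integral inequality, applied to the decreasing functions $\mathrm e^{-L\ell}$ and $\mathrm e^{-d\ell}$, gives $\psi(u)\ge\psi(L)\psi(d)$. Hence $-I\le d-\phi(d)=\Delta$. ∎
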